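\documentclass[11pt,reqno]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=magenta,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
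\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\title{Fast Matrix Multiplication via a Constant Number of Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uffenheimer and Weinstein asked how fast matrices can be multiplied when the Fast Fourier Transform (FFT) is available as a primitive but recursion is not, and gave an $O(n^{2.89})$ algorithm. We show that, if one may chain a fixed number of convolutions, nothing needs to be lost in the exponent. For every $\eps>0$ and over every field, two $n\times n$ matrices can be multiplied in $O(n^{9/4+\eps})$ operations using $120$ cyclic convolutions with fixed kernels, one entrywise product, and copying. \emph{The number of convolutions does not depend on $\eps$.} The recent bound $\omega\le 9/4$ enters only as a black box: any exponent $\tau>2$ with $\tau\ge\omega$ is attained with a number of convolutions that depends only on $\tau$. In particular, $\omega$ itself is attained if $\omega>2$.

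The result follows from a general statement about divide-and-conquer. Every Kronecker power of a fixed matrix that is polynomially taller than it is wide is a product of boundedly many Toeplitz submatrices, each of length almost linear in the number of rows of the power. Combined with sketching, this gives normalized Frobenius error $O(n^{-(1+\rho+\sqrt{\rho^2+2\rho})/2})$ in time $O(n^{2+\rho+\eps})$, for each fixed $0<\rho\le1/4$, with a number of convolutions that depends only on $\rho$. All these results are asymptotic, and we make no claim of practicality.
\end{abstract}

\section{Introduction}

Since Strassen \cite{Str69}, fast matrix multiplication has followed one template: find a scheme that multiplies $n_0\times n_0$ matrices with few products, and apply it recursively. The exponent $\omega$ is the limit of what this template achieves. It was recently shown that $\omega\le 9/4$, first over $\C$ \cite{Ope26a} and then over every field \cite{AvdBZ26}.

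Uffenheimer and Weinstein \cite{UW25} single out recursion as the feature that makes these algorithms hard to use. They propose to treat the FFT as a primitive and to see what can be done with it alone. Using a construction of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU05}, and an observation they credit to Pratt, they multiply matrices in $O(n^{2.89})$ time by adding up abelian convolutions. Tuning the parameters gives an exponent of about $2.85$. This is far from $\omega$, which raises the following question.

\begin{question}\label{q:main}
Can a fixed number of rounds of FFTs replace recursion with no loss in the exponent?
\end{question}

The word ``fixed'' is essential. A recursion can always be unrolled into $d$ stages, each of which applies a large dense matrix. With a geometric choice of stage sizes this gives exponent $\omega+O(\gamma^d)$ for some $\gamma<1$, as in the constant-depth circuits of Parekh, Phillips, James and Aimone \cite{PPJA18}. But the number of stages then grows without bound as the exponent approaches $\omega$, so the recursion has only been rescheduled.

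The same issue arises for \emph{approximate matrix multiplication} (AMM). Here the goal is to compute, in about $rn^2$ operations, a matrix $\bC$ with small \emph{normalized error}
\begin{equation}\label{eq:error}
\frac{\E\fro{\bC-\bA\bB}^2}{\fro{\bA}^2\,\fro{\bB}^2}.
\end{equation}
Sketching followed by the schoolbook product gives error $O(1/r)$ \cite{Sar06,CW13}, and the FFT-based algorithm of \cite{UW25} gives $O(1/r^{1.1})$. Sketching followed by recursive rectangular multiplication does much better.

\subsection{Our Contributions}

We answer Question~\ref{q:main} positively, provided that $\omega>2$, and we reach the exponent $9/4$ unconditionally. A \emph{convolution step} writes its input into prescribed positions of an array of zeros, convolves the array cyclically with a fixed kernel, and reads off prescribed positions. Over $\C$ it costs two FFTs, once the transform of the kernel is stored.

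\begin{theorem}[Matrix Multiplication Without Recursion; see Theorem~\ref{thm:mm}]\label{thm:intro-mm}
Over every field and for every $\eps>0$, the product of two $n\times n$ matrices can be computed as
\[
\bA\bB=\mathcal W\big(\mathcal U(\bA)\odot\mathcal V(\bB)\big),
\]
where $\odot$ is the entrywise product and each of $\mathcal U,\mathcal V,\mathcal W$ is a chain of $40$ convolution steps of length $O(n^{9/4+\eps})$. The same holds with any $\tau>2$ satisfying $\tau\ge\omega$ in place of $9/4$, and with $40$ replaced by a constant that depends only on $\tau$.
\end{theorem}

Letting $\eps$ tend to $0$ slowly gives a nonuniform family of size $n^{9/4+o(1)}$ with this one fixed architecture. Only three of the convolutions are essential. Each of the other $117$ can be replaced by a single layer of weighted sums with $O(n^{9/4+\eps})$ terms in total.

A matching lower bound $\omega\ge9/4$ has been announced. We know of it only through the report in \cite{QFT27}, which describes it as unverified, and we do not use it. If it is correct, then the exponent in Theorem~\ref{thm:intro-mm} is optimal among all bilinear algorithms.

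Theorem~\ref{thm:intro-mm} does not look inside the fast algorithm. Running a bilinear scheme recursively amounts to applying Kronecker powers of three fixed matrices, and these matrices are \emph{tall}: a scheme of exponent $\tau$ has $n_0^\tau$ products but only $n_0^2$ inputs on each side. Tallness is all that we need.

\begin{theorem}[Flattening Divide-and-Conquer; see Theorem~\ref{thm:kron}]\label{thm:intro-kron}
For every $\theta<1$ there is a constant $D$ with the following property. If $\bU$ is a fixed $R\times d$ matrix with $R\ge2$ and $d\le R^\theta$, then for every $\eps>0$ the power $\bU^{\otimes k}$ is a chain of $D$ convolution steps of length $O(R^{k(1+\eps)})$.
\end{theorem}

The constant $D$ depends on neither the size nor the entries of $\bU$, and it does not depend on $\eps$. The theorem also applies to rectangular matrix multiplication, which gives the following speed--accuracy tradeoff.

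\begin{theorem}[AMM via Sketching and Convolutions; see Theorem~\ref{thm:amm}]\label{thm:intro-amm}
Fix $0<\rho\le1/4$ and let $r=n^\rho$. For every $\eps>0$, real $n\times n$ matrices can be multiplied in $O(rn^{2+\eps})$ operations with normalized error at most
\[
2n^{-(1+\rho+\sqrt{\rho^2+2\rho})/2}\le 2/r^4 .
\]
The algorithm uses one sparse sketch, one entrywise product, and a number of convolution steps that depends only on $\rho$.
\end{theorem}

This is the tradeoff obtained from sketching together with the best known recursive algorithms. Finally, \cite{UW25} propose to improve their tradeoff through an approximate version of the simultaneous triple product property. Proposition~\ref{prop:astpp} shows that in abelian groups such embeddings need total length $n^{9/4-o(1)}$ to cover an $n\times n$ product, even with $n^{o(1)}$ collisions per intended term. So that route cannot beat the exponent of Theorem~\ref{thm:intro-mm}.

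Our algorithms differ from that of \cite{UW25} in two respects. They use their convolutions one after another, whereas theirs are independent. Also, our kernels store the coefficients of an algebraic algorithm, so we do not claim that the result is ``combinatorial'' in any stronger sense.

\subsection{Technical Overview}

\paragraph{Only the last stage matters.}
To apply $\bU^{\otimes k}$, process the $k$ tensor factors in groups. Each stage applies one dense $m\times\ell$ matrix $\bM$ to a batch of $b$ vectors, at a schoolbook cost of $m\ell b$. Because $\bU$ is tall, the data grows from stage to stage. The early stages therefore act on short vectors and can afford this cost. The last stage cannot: its output already has full length $mb=R^k$, so the factor $\ell$ is a pure loss. Making $\ell$ negligible forces the last stage to be tiny, and this is why unrolling needs more and more stages.

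We instead let the last stage handle a constant fraction of the factors, and carry it out by \emph{one convolution of length about $mb$}. This needs the following fact (Theorem~\ref{thm:batch}): if $\ell\le m^\theta$ with $\theta<1$, and $b\ge m^K$ for a suitable constant $K=K(\theta)$, then the block-diagonal matrix $\bI_b\otimes\bM$ is a submatrix of a Toeplitz matrix of size $O(m^{1+\eps}b)$. There is no conflict with the bound $m\ell b$ for abelian triple product constructions \cite{CU03}, because each entry of $\bM$ appears many times in the kernel.

\paragraph{Embedding a batch.}
We must place the inputs and outputs of the $b$ products on the integers so that the outputs fill almost all of the available range. We use words over the digits $0,\dots,2h$, and a kernel supported on $0/1$ words. Each coordinate is of one of two kinds:
\[
\text{inputs } \{0,\dots,h-1\}\to\text{outputs }\{0,\dots,h\},
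\qquad
\text{inputs } \{h,\dots,2h\}\to\text{outputs }\{h+1,\dots,2h\}.
\]
On coordinates of the first kind there are more outputs than inputs. Hashing turns this surplus into stars in which one input feeds many outputs. On coordinates of the second kind we get stars in which many inputs feed one output. A product of two such stars is a complete bipartite graph, which is the shape of a matrix--vector product.

The two sets of output digits partition the alphabet, so almost no output space is wasted. The two kinds of coordinates then occur in the ratio $(h+1):h$, which gives $\ell\approx m^{h/(h+1)}$. Lastly, the kernel has to know which block it is serving. We tell it through extra coordinates, called \emph{tags}, and the space these occupy is recovered as a larger batch.

\paragraph{Earlier work behind the proof.}
That very rectangular products can have almost output-linear \emph{rank} goes back to Coppersmith \cite{Cop82}. As a statement about rank, Theorem~\ref{thm:batch} follows from \cite[Theorem 1.2]{AvdBZ26}. What we need is the stronger fact that one convolution suffices.

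The ingredients of the embedding are adapted from earlier work. The two kinds of coordinates are a version of the ``tripling'' degeneration of polynomial multiplication in \cite{Ope26a}. The hashing is that of Coppersmith and Winograd \cite{CW90}. The tags are a zeroing-out form of the separation, or untwisting, lemma of \cite{Ope26a,Ope26b} (see \cite{Li26}), built from spheres and hyperplanes as in \cite{Beh46,Bek24}. The geometric schedule of the early stages is as in \cite{PPJA18}. Our contribution is the single-convolution embedding for every $\theta<1$, and its use on the \emph{linear maps} of an arbitrary fast algorithm in order to remove the recursion.

\section{Preliminaries}

We work over an arbitrary field $\F$, and logarithms are to base $2$. A cyclic convolution of length $N$ costs $O(N\log N\log\log N)$ operations in $\F$ \cite{CK91}. For $0\le\kappa\le1$, let $\omega(1,\kappa,1)$ be the infimum of all $\gamma$ such that the product of an $n\times\lceil n^\kappa\rceil$ matrix and a $\lceil n^\kappa\rceil\times n$ matrix has rank $O(n^\gamma)$. Thus $\omega=\omega(1,1,1)$. We use two known results.

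\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{AvdBZ26}, following \cite{Ope26a,Uzn26}}]\label{thm:known}
Over every field, $\omega(1,\kappa,1)\le1+\kappa+\frac1{4\kappa}$ for $\frac12\le\kappa\le1$. In particular, $\omega\le9/4$.
\end{theorem}

\begin{theorem}[Behrend \cite{Beh46}]\label{thm:behrend}
For every odd prime $p$ there is a set $B\subseteq\F_p$ of size at least $p\cdot2^{-O(\sqrt{\log p})}$ in which $\beta+\beta'=2\beta''$ implies $\beta=\beta'=\beta''$.
\end{theorem}

\begin{definition}[Convolution Length]
The \emph{convolution length} $\len(\bL)$ of a matrix $\bL$ is the least $N$ for which there are distinct integers $z_i\in[0,N)$ indexed by the rows, distinct integers $y_j\in[0,N)$ indexed by the columns, and a kernel $\phi:\Z\to\F$ with $\bL_{ij}=\phi(z_i-y_j)$ for all $i,j$.
\end{definition}

All the differences $z_i-y_j$ lie in $(-N,N)$. Hence $\bL$ can be applied by one convolution step of any length $N'\ge2N$, for instance a power of two: write the $j$-th input at position $y_j$, convolve with $\phi$, and read position $z_i$. Permuting rows or columns does not change $\len(\bL)$. Reflecting the kernel shows that $\len(\bL^\top)=\len(\bL)$.

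\begin{definition}[Pattern]\label{def:pattern}
An \emph{$(m,\ell,b)$-pattern of length $N$} consists of integers $z(i,\sigma)$ and $y(j,\sigma)$ in $[0,N)$, for $i\in[m]$, $j\in[\ell]$ and $\sigma\in[b]$, such that
\begin{equation}\label{eq:pattern}
z(i,\sigma)-y(j,\sigma)=z(i',\sigma')-y(j',\sigma'')
\quad\Longrightarrow\quad i'=i,\quad j'=j,\quad \sigma'=\sigma''.
\end{equation}
\end{definition}

Note that \eqref{eq:pattern} does not require $\sigma'=\sigma$. Deleting indices from a pattern gives a pattern with smaller parameters.

\begin{lemma}\label{lem:use}
If an $(m,\ell,b)$-pattern of length $N$ exists, then $\len(\bI_b\otimes\bM)\le N$ for every $\bM\in\F^{m\times\ell}$.
\end{lemma}
\begin{proof}
Taking $(i',\sigma')=(i,\sigma)$ in \eqref{eq:pattern} shows that $y$ is injective. Taking $(j',\sigma'')=(j,\sigma)$ shows that $z$ is injective. Set $\phi(z(i,\sigma)-y(j,\sigma))=\bM_{ij}$, and let $\phi$ vanish elsewhere. By \eqref{eq:pattern}, this is well defined, and $\phi(z(i',\sigma')-y(j',\sigma''))=0$ whenever $\sigma'\ne\sigma''$.
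\end{proof}

\subsection{Constructions}

\paragraph{Products.}
Given an $(m,\ell,b)$-pattern $(y,z)$ of length $N$ and an $(m',\ell',b')$-pattern $(y',z')$ of length $N'$, use the positions $2N'y+y'$ and $2N'z+z'$. An integer has at most one representation $2N'\delta+\delta'$ with $|\delta'|<N'$, so \eqref{eq:pattern} can be checked in each factor separately. This gives an $(mm',\ell\ell',bb')$-pattern of length $2NN'$.

\paragraph{The schoolbook pattern.}
The positions $y(\sigma)=z(\sigma)=\sigma-1$ form a $(1,1,b)$-pattern of length $b$. The positions $y(j)=j-1$ and $z(i)=\ell(i-1)$ form an $(m,\ell,1)$-pattern of length $m\ell$. Their product gives
\begin{equation}\label{eq:schoolbook}
\len(\bI_b\otimes\bM)\le2m\ell b\qquad\text{for every }\bM\in\F^{m\times\ell}.
\end{equation}

\paragraph{Tags.}
The next lemma provides $t$ shifts, and for each of them a large set on which it cannot be confused with the others.

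\begin{lemma}[Tags]\label{lem:tags}
For every $t\ge1$ there are an integer $L\le t\cdot2^{O(\sqrt{\log 2t})}$, integers $g_1,\dots,g_t$, and sets $E_1,\dots,E_t$ of $t$ integers each, such that $E_a$ and $E_a+g_a$ lie in $[0,L)$, and
\[
e,\tilde e\in E_a,\quad e+g_a-\tilde e=g_{a'}\quad\Longrightarrow\quad a'=a,\quad e=\tilde e .
\]
\end{lemma}
\begin{proof}
Let $q=2+\lceil\sqrt{\log2t}\,\rceil$ and $Q=\lceil(qt)^{1/(q-2)}\rceil$. Inner products of vectors in $\{0,\dots,Q-1\}^q$ take at most $qQ^2$ values, and $Q^q/(qQ^2)\ge t$. So this box contains $t$ distinct vectors $g_1,\dots,g_t$ of equal norm. For each $a$ it also contains a set $E_a$ of $t$ vectors on which $\ip{g_a,\cdot}$ is constant.

Read the vectors as integers in base $2Q$, and put $L=(2Q)^q\le4^q(qt)^{q/(q-2)}$. Adding two vectors of the box produces no carries. Hence $e+g_a=\tilde e+g_{a'}$ holds as an equation of vectors. Its inner product with $g_a$ gives $\ip{g_a,g_{a'}}=\ip{g_a,g_a}$. Since the norms are equal, $g_{a'}=g_a$, and then $e=\tilde e$.
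\end{proof}

\section{Batched Products via One Convolution}\label{sec:batch}

Fix an integer $h\ge1$, and define
\begin{equation}\label{eq:params}
P=2h+1,\qquad \theta=\frac h{h+1},\qquad
\mu=\frac{h+1}{P}\log\Big(1+\frac1h\Big),\qquad
K=\frac{2(\log P-\mu)}{\mu}.
\end{equation}
Implied constants in this section may depend on $h$.

\begin{theorem}\label{thm:batch}
For every $\eps>0$ there is a constant $C=C(h,\eps)$ such that, whenever $\ell\le m^\theta$ and $b\ge m^K$, there is an $(m,\ell,b)$-pattern of length at most $Cm^{1+\eps}b$. Consequently, $\len(\bI_b\otimes\bM)\le Cm^{1+\eps}b$ for every $\bM\in\F^{m\times\ell}$.
\end{theorem}

The matrix $\bI_b\otimes\bM$ has $mb$ rows, so this is optimal up to the factor $Cm^\eps$.

\subsection{Stars}

Let $\nu$ be a multiple of $h(h+1)$. Let $\cC_\nu\subseteq\{0,\dots,h-1\}^\nu$ and $\cF_\nu\subseteq\{0,\dots,h\}^\nu$ be the sets of words in which all the permitted digits occur equally often. We call their elements \emph{centers} and \emph{leaves}.

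\begin{lemma}[Stars]\label{lem:stars}
For all sufficiently large such $\nu$ there are a set $X\subseteq\{0,1\}^\nu$, distinct centers $c_1,\dots,c_t$, and disjoint sets of leaves $F_1,\dots,F_t$ of a common size $s$, such that
\begin{equation}\label{eq:stars}
\text{for all } f\in F_a:\qquad f-c_{a'}\in X\iff a'=a,
\end{equation}
and
\[
\log t=\nu\log h+O(\sqrt\nu),\qquad \log s=\nu\log(1+1/h)+O(\log\nu).
\]
\end{lemma}

\begin{proof}
Join a center $c$ to a leaf $f$ if $x=f-c$ lies in $\{0,1\}^\nu$. This bipartite graph has an edge. Indeed, for each $i=0,\dots,h-1$, take $\frac{(h-i)\nu}{h(h+1)}$ coordinates with digits $(i,i)$ and $\frac{(i+1)\nu}{h(h+1)}$ coordinates with digits $(i,i+1)$. Permutations of the coordinates preserve the graph and act transitively on each side. So all leaves have the same degree $\Delta$, with $1\le\Delta\le2^\nu$, and all centers have degree $\Delta'=\Delta|\cF_\nu|/|\cC_\nu|$.

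Choose a prime $p$ with $4\Delta\le p\le8\Delta$, and let $B\subseteq\F_p$ be as in Theorem~\ref{thm:behrend}. Put $\lambda=\Delta'/p$. Then
\[
\frac{|\cF_\nu|}{8|\cC_\nu|}\le\lambda\le\frac{|\cF_\nu|}{4|\cC_\nu|},
\]
so $\log\lambda=\nu\log(1+1/h)+O(\log\nu)$. We may therefore assume that $\lambda\ge64$.

Draw $\xi\in\F_p^\nu$ and $\eta,\eta'\in\F_p$ uniformly and independently, and define
\[
H(c)=\ip{\xi,c}+\eta,\qquad H'(x)=\ip{\xi,x}+\eta',\qquad
H''(f)=\tfrac12\big(\ip{\xi,f}+\eta+\eta'\big).
\]
Keep the centers, the words $x\in\{0,1\}^\nu$, and the leaves whose hash value lies in $B$. An edge \emph{survives} if its center, its leaf and their difference are all kept. Every edge satisfies $H(c)+H'(x)=2H''(f)$. Hence an edge survives exactly when its three hash values are equal and belong to $B$.

Fix a center $c$ and an element $\beta\in B$, and condition on $H(c)=\beta$. The pair $(\xi,\eta')$ is still uniform, so the values $H'(x)$ for $x\in\{0,1\}^\nu$ are uniform and pairwise independent. An edge at $c$ survives if and only if $H'(x)=\beta$. The number of surviving edges at $c$ thus has mean $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality, it is below $3\lambda/4$ with probability at most $16/\lambda\le1/4$.

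Call a surviving edge \emph{shared} if its leaf lies on another surviving edge. If an edge at $c$ with difference $x$ is shared, then another edge at the same leaf has a difference $x'\ne x$ with $H'(x')=H'(x)=\beta$. So the expected number of shared edges at $c$ is at most $\Delta'\Delta/p^2\le\lambda/4$. By Markov's inequality, this number exceeds $\lambda/2$ with probability at most $1/2$.

It follows that, with conditional probability at least $1/4$, the center $c$ has at least $\lambda/4$ surviving edges that are not shared. Summing over $c$ and $\beta$, some choice of the hash functions gives at least $|\cC_\nu||B|/(4p)$ such centers. Since $p\le2^{\nu+3}$, their number $t$ satisfies $h^\nu2^{-O(\sqrt\nu)}\le t\le h^\nu$.

Let $F_a$ consist of the leaves of $s=\lfloor\lambda/4\rfloor$ unshared surviving edges at $c_a$, and let $X$ be the set of kept words $x$. A leaf in $F_a$ lies on exactly one surviving edge. This gives both the disjointness and \eqref{eq:stars}.
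\end{proof}

\subsection{The Pattern}

\begin{proposition}\label{prop:pattern}
As $w\to\infty$ through multiples of $Ph(h+1)$, there are $(m,\ell,b)$-patterns of length $N$ with
\[
\log m=\mu w+o(w),\quad \log\ell=\theta\mu w+o(w),\quad
\log b=K\mu w+o(w),\quad \log N=(1+K)\mu w+o(w).
\]
\end{proposition}

\begin{proof}
Put $w_1=(h+1)w/P$ and $w_2=hw/P$. Both are multiples of $h(h+1)$, and $w_1+w_2=w$. Apply Lemma~\ref{lem:stars} with $\nu=w_1$ to get $X$, $c_a$, $F_a$, $t$ and $s$. Apply it with $\nu=w_2$ to get $X'$, $c'_{a'}$, $F'_{a'}$, $t'$ and $s'$. Set $m=s$ and $\ell=s'$. These have the stated sizes.

\smallskip\noindent\emph{Step 1: blocks of words.}
For a word $u$ with digits in $\{0,\dots,2h\}$, let $\bar u$ be the word obtained by replacing each digit $i$ with $2h-i$. For each set $\pi\subseteq[w]$ of size $w_1$, with complement $\pi^c$, and each pair $\alpha=(a,a')\in[t]\times[t']$, define sets of words of length $w$ by
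\begin{align*}
Y_{\pi,\alpha}&=\{y:\ y|_\pi=c_a,\ \ \bar y|_{\pi^c}\in F'_{a'}\},\\
Z_{\pi,\alpha}&=\{z:\ z|_\pi\in F_a,\ \ \bar z|_{\pi^c}=c'_{a'}\},\\
X_\pi&=\{x:\ x|_\pi\in X,\ \ x|_{\pi^c}\in X'\}.
\end{align*}
Then $|Y_{\pi,\alpha}|=\ell$ and $|Z_{\pi,\alpha}|=m$. Enumerate these two sets as $y_{\pi,\alpha,j}$ and $z_{\pi,\alpha,i}$. The blocks have three properties.
\begin{enumerate}
\item[(a)] \emph{If $y\in Y_{\pi,\alpha}$, $z\in Z_{\pi',\alpha'}$ and $z-y\in\{0,1\}^w$, then $\pi=\pi'$.}
On $\pi$ the digits of $y$ are at most $h-1$, so the digits of $z$ there are at most $h$. Outside $\pi'$ the digits of $z$ are at least $h+1$. Hence $\pi\subseteq\pi'$, and the two sets have the same size.
\item[(b)] \emph{If $y\in Y_{\pi,\alpha}$ and $z\in Z_{\pi,\alpha'}$, then $z-y\in X_\pi$ if and only if $\alpha=\alpha'$.}
On $\pi$, the word $z-y$ is a leaf minus a center. On $\pi^c$ it equals $\bar y-\bar z$, which is again a leaf minus a center. Apply \eqref{eq:stars} to both parts.
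\item[(c)] \emph{For fixed $(\pi,\alpha)$, the $m\ell$ differences $z_{\pi,\alpha,i}-y_{\pi,\alpha,j}$ are distinct.}
The part on $\pi$ determines $i$, and the part on $\pi^c$ determines $j$.
\end{enumerate}

\smallskip\noindent\emph{Step 2: from words to integers.}
Let $\Phi(u)\in[0,P^w)$ be the integer whose digits in base $P$ form the word $u$. Centers and leaves are balanced words. So all the words $y$ above have the same digit sum, and so do all the words $z$. Call a word $x$ a \emph{diagonal difference} if it is the difference $z-y$ of two words from the same block $(\pi,\alpha)$. By (b), it is a $0/1$ word. Its digit sum is the difference of the two common digit sums. This gives a fourth property.
\begin{enumerate}
\item[(d)] \emph{If $x$ is a diagonal difference and $\Phi(z')-\Phi(y')=\Phi(x)$, where $y'$ and $z'$ come from arbitrary blocks, then $z'-y'=x$.}
The digit sum of $z'$ is that of $y'$ plus that of $x$. Every carry in the addition $\Phi(y')+\Phi(x)$ would lower the digit sum of the result by $P-1$. So there are no carries.
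\end{enumerate}

\smallskip\noindent\emph{Step 3: tagging.}
Let $t_1=\binom w{w_1}$ and $t_2=tt'$. Apply Lemma~\ref{lem:tags} with $t_1$ to get $L_1$ and tags $(g_\pi,E_\pi)$. Apply it with $t_2$ to get $L_2$ and tags $(g'_\alpha,E'_\alpha)$. The batch indices are the tuples $\sigma=(\pi,\alpha,e,e')$ with $e\in E_\pi$ and $e'\in E'_\alpha$. Their number is $b=(t_1t_2)^2$. Define points of $\Z^3$ by
\[
y(j,\sigma)=\big(\Phi(y_{\pi,\alpha,j}),\ e,\ e'\big),\qquad
z(i,\sigma)=\big(\Phi(z_{\pi,\alpha,i}),\ e+g_\pi,\ e'+g'_\alpha\big).
\]
We verify \eqref{eq:pattern} for these points. Its left-hand difference is $(\Phi(x),g_\pi,g'_\alpha)$, where $x=z_{\pi,\alpha,i}-y_{\pi,\alpha,j}\in X_\pi$. Suppose that this equals $z(i',\sigma_1)-y(j',\sigma_2)$, with $\sigma_1=(\pi_1,\alpha_1,e_1,e'_1)$ and $\sigma_2=(\pi_2,\alpha_2,e_2,e'_2)$. We argue in the following order.
\begin{enumerate}
\item The first coordinate and (d) give $z_{\pi_1,\alpha_1,i'}-y_{\pi_2,\alpha_2,j'}=x$. By (a), $\pi_1=\pi_2$.
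\item The second coordinate reads $e_1+g_{\pi_1}-e_2=g_\pi$, with $e_1,e_2\in E_{\pi_1}$. By Lemma~\ref{lem:tags}, $\pi_1=\pi$ and $e_1=e_2$.
\item Now $x\in X_{\pi_1}$, so (b) gives $\alpha_1=\alpha_2$.
\item The third coordinate and Lemma~\ref{lem:tags} give $\alpha_1=\alpha$ and $e'_1=e'_2$.
\end{enumerate}
Thus $\sigma_1=\sigma_2$, and both belong to the block $(\pi,\alpha)$. By (c), $i'=i$ and $j'=j$.

The points lie in $[0,P^w)\times[0,L_1)\times[0,L_2)$. Merging the three coordinates as in the product construction gives a pattern of length $N=4P^wL_1L_2$.

\smallskip\noindent\emph{Step 4: counting.}
By Stirling's formula and Lemma~\ref{lem:stars},
\[
\frac{\log(t_1t_2)}w=\Big(\log P-\frac{h+1}P\log(h+1)-\frac hP\log h\Big)+\log h+o(1)=\log P-\mu+o(1).
\]
Therefore $\log b=2(\log P-\mu)w+o(w)=K\mu w+o(w)$. Also $\log(L_1L_2)=\log(t_1t_2)+o(w)$, so $\log N=(2\log P-\mu)w+o(w)=(1+K)\mu w+o(w)$.
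\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Choose $\delta\in(0,1)$ with $2\delta(1+K)/(1-\delta)\le\eps$. By Proposition~\ref{prop:pattern}, we can fix a number $w$ and an $(m_0,\ell_0,b_0)$-pattern of length $N_0$ such that, with $J=2^{(1-\delta)\mu w}$,
\[
m_0\ge J,\qquad \ell_0\ge J^\theta,\qquad b_0\ge J^K,\qquad
2N_0\le J^{(1+K)(1+\delta)/(1-\delta)}\le J^{1+K+\eps}.
\]
Let $u$ be the least positive integer with $J^u\ge m$, so that $J^u\le Jm$. The product of $u$ copies of the fixed pattern has parameters at least $(m,m^\theta,m^K)$ and length at most $(2N_0)^u\le(Jm)^{1+K+\eps}$. Multiply it by the schoolbook $(1,1,\lceil b/m^K\rceil)$-pattern, and delete the surplus indices. Since $\lceil b/m^K\rceil\le2b/m^K$, the resulting length is at most $4J^{1+K+\eps}m^{1+\eps}b$. The last assertion of the theorem follows from Lemma~\ref{lem:use}.
\end{proof}

\section{Fast Matrix Multiplication via Convolutions}\label{sec:mm}

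Keep the parameters \eqref{eq:params}, and set
\begin{equation}\label{eq:D}
D(h)=2+\left\lfloor\frac{\log(1+K)}{\log(1+1/h)}\right\rfloor .
\end{equation}
Then $(1+K)\theta^{D(h)-1}<1$. Since $K=O(h\log 2h)$, we have $D(h)=O(h\log2h)$.

\begin{theorem}\label{thm:kron}
Let $h\ge1$ and $D=D(h)$. Let $\bU\in\F^{R\times d}$, where $R\ge2$ and $d\le R^{h/(h+1)}$. For every $\eps>0$ and $k\ge1$ there is a factorization $\bU^{\otimes k}=\bL_D\cdots\bL_1$ such that:
\begin{enumerate}
\item each of $\bL_1,\dots,\bL_{D-1}$ has at most $R^{k+1}$ nonzero entries and convolution length at most $2R^{k+1}$;
\item $\len(\bL_D)=O(R^{k(1+\eps)})$, where the implied constant depends only on $h$, $R$ and $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_i=\lceil\theta^ik\rceil$ for $0\le i\le D-1$, and let $k_D=0$. The number $k_i$ counts the tensor factors that are still untouched after stage $i$. Define
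\begin{equation}\label{eq:stage}
\bL_i=\bI_{R^{k-k_{i-1}}}\otimes\bU^{\otimes(k_{i-1}-k_i)}\otimes\bI_{d^{k_i}} .
\end{equation}
The product $\bL_D\cdots\bL_1$ is $\bU^{\otimes k}$. Up to permutations of rows and columns, $\bL_i=\bI_b\otimes\bM$, where $\bM$ is an $m\times\ell$ matrix and
\[
m=R^{k_{i-1}-k_i},\qquad \ell=d^{k_{i-1}-k_i},\qquad b=R^{k-k_{i-1}}d^{k_i}.
\]

For $i\le D-1$ we have $\theta k_{i-1}\le\theta^ik+1\le k_i+1$. Hence
\[
m\ell b=R^{k-k_i}d^{k_{i-1}}\le R^{k-k_i+\theta k_{i-1}}\le R^{k+1}.
\]
This bounds the number of nonzero entries, and \eqref{eq:schoolbook} bounds the convolution length.

For $i=D$ we have $m=R^{k_{D-1}}$, $\ell\le m^\theta$ and $b=R^{k-k_{D-1}}$. Since $(1+K)\theta^{D-1}<1$, the inequality $(1+K)k_{D-1}\le k$ holds for all $k$ above a threshold that depends only on $h$. This inequality says that $b\ge m^K$. Theorem~\ref{thm:batch} then gives
\[
\len(\bL_D)\le Cm^{1+\eps}b\le CR^{k(1+\eps)}.
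\]
For the finitely many smaller values of $k$, use \eqref{eq:schoolbook} and enlarge the constant.
\end{proof}

Theorem~\ref{thm:intro-kron} follows by choosing $h$ so that $h/(h+1)$ is at least the given exponent. We now apply the factorization to the three linear maps of a fast algorithm.

\begin{theorem}\label{thm:mm}
Let $0\le\kappa\le1$, and let $\tau>2$ satisfy $\tau\ge\omega(1,\kappa,1)$. Put $h=\lceil2/(\tau-2)\rceil$ and $D=D(h)$. For every $\eps>0$, the product of $\bA\in\F^{n\times\lceil n^\kappa\rceil}$ and $\bB\in\F^{\lceil n^\kappa\rceil\times n}$ can be computed as
\[
\bA\bB=\mathcal W\big(\mathcal U(\bA)\odot\mathcal V(\bB)\big),
\]
where each of $\mathcal U,\mathcal V,\mathcal W$ is a chain of $D$ convolution steps of length $O(n^{\tau+\eps})$. The total cost is $O(n^{\tau+\eps})$ operations. In each chain, all steps but one can instead be carried out as multiplications by matrices with $O(n^{\tau+\eps})$ nonzero entries.

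In particular, for $\kappa=1$ and $\tau=9/4$ one can take $D=40$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $(\tau+\delta)(1+\delta)<\tau+\eps$. Fix $n_0$ large enough that $R=\lfloor n_0^{\tau+\delta}\rfloor$ is at least $n_0^\tau$, and is also at least the rank of the product of an $n_0\times\lceil n_0^\kappa\rceil$ matrix and a $\lceil n_0^\kappa\rceil\times n_0$ matrix. Take a rank decomposition of this product, padded with zero terms to length $R$. It gives matrices $\bU,\bV,\bW$, each with $R$ rows and at most $n_0^2$ columns, such that the product of the inputs $a,b$ is $\bW^\top(\bU a\odot\bV b)$. Our choice of $h$ ensures that $h/(h+1)\ge2/\tau$, so
\[
n_0^2\le R^{2/\tau}\le R^{h/(h+1)}.
\]
Theorem~\ref{thm:kron} therefore applies to all three matrices.

Let $k$ be the least positive integer with $n_0^k\ge n$. Pad $\bA$ and $\bB$ with zeros to the sizes $n_0^k\times\lceil n_0^\kappa\rceil^k$ and $\lceil n_0^\kappa\rceil^k\times n_0^k$. List their entries in tensor order as vectors $a$ and $b$. Matrix multiplication tensors multiply under Kronecker products, so the entries of $\bA\bB$ can be read from
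\[
(\bW^{\otimes k})^\top\big(\bU^{\otimes k}a\odot\bV^{\otimes k}b\big).
\]
Factor each of the three powers by Theorem~\ref{thm:kron}, with $\delta$ in place of $\eps$, and transpose the factorization of $\bW^{\otimes k}$. The padding and reordering are absorbed into the positions used by the first and last steps.

Since $R^k=O(n^{\tau+\delta})$, every step has length $O(n^{(\tau+\delta)(1+\delta)})$, and the entrywise product has $R^k$ terms. The logarithmic cost of the convolutions is absorbed by the slack in the choice of $\delta$. The sparse alternative is item 1 of Theorem~\ref{thm:kron}.

For $\kappa=1$ and $\tau=9/4$, the hypothesis holds by Theorem~\ref{thm:known}, and $h=8$. Here $1+K=89.87\ldots$, while $(9/8)^{38}=87.8\ldots$ and $(9/8)^{39}=98.8\ldots$. Thus $D(8)=40$.
\end{proof}

The positions and kernels do not depend on the input. For each fixed $\eps$ they can be generated within the same time bound (Appendix~\ref{app:alg}).

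\subsubsection*{Runtime Asymptotics}

The table lists the parameters needed for three well-known bounds on $\omega$.
\begin{center}
\begin{tabular}{lcccc}
\hline
Bound on $\omega$ & $h$ & $K$ & $D(h)$ & convolutions in total\\\hline
$2.81$ \cite{Str69} & $3$ & $21.7$ & $12$ & $36$\\
$2.376$ \cite{CW90} & $6$ & $59.8$ & $28$ & $84$\\
$9/4$ \cite{Ope26a} & $8$ & $88.9$ & $40$ & $120$\\\hline
\end{tabular}
\end{center}
We have not tried to minimize these counts. The constants hidden in the $O(\cdot)$ notation are very large. They inherit the size of the base scheme, and the lower-order losses in Lemmas~\ref{lem:tags} and~\ref{lem:stars} become negligible only for long words.

\section{Sketch \& Solve Approximation}\label{sec:amm}

We now follow the usual sketch-and-solve recipe, and multiply the two sketches by Theorem~\ref{thm:mm}.

\begin{theorem}\label{thm:amm}
Fix $0<\rho\le1/4$, and let $\kappa=\frac12\big(1+\rho+\sqrt{\rho^2+2\rho}\big)$. For every $\eps>0$ there is a randomized algorithm that, given $\bA,\bB\in\R^{n\times n}$, uses $O(n^{2+\rho+\eps})$ operations and outputs a matrix $\bC$ with
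\[
\E\fro{\bC-\bA\bB}^2\le2n^{-\kappa}\fro{\bA}^2\fro{\bB}^2 .
\]
It consists of a CountSketch of each input, one entrywise product, and $3D(\lceil2/\rho\rceil)=O(\rho^{-1}\log\rho^{-1})$ convolution steps.
\end{theorem}

\begin{proof}
The number $\kappa$ lies in $(1/2,1]$ and satisfies $\kappa+\frac1{4\kappa}=1+\rho$. By Theorem~\ref{thm:known}, $\omega(1,\kappa,1)\le2+\rho$.

Put $s=\lceil n^\kappa\rceil$. Let $\mathbf S\in\R^{n\times s}$ have one nonzero entry in each row, with an independent uniform sign and an independent uniform column \cite{CW13}. The sketches $\bA\mathbf S$ and $\mathbf S^\top\bB$ take $O(n^2)$ operations. Compute their product $\bC$ by Theorem~\ref{thm:mm} with $\tau=2+\rho$.

Let $A_j$ be the columns of $\bA$ and $B_j$ the rows of $\bB$. Averaging over the signs and the columns gives
\[
\E\fro{\bC-\bA\bB}^2=\frac1s\sum_{j\ne j'}\Big(\lVert A_j\rVert^2\lVert B_{j'}\rVert^2+\ip{A_j,A_{j'}}\ip{B_j,B_{j'}}\Big)\le\frac2s\fro{\bA}^2\fro{\bB}^2,
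\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

The ratio $\kappa/\rho$ is decreasing in $\rho$ and equals $4$ at $\rho=1/4$. So with $r=n^\rho$ the normalized error \eqref{eq:error} is at most $2/r^4$, as stated in Theorem~\ref{thm:intro-amm}.

\section{Towards Fewer Convolutions}

One could hope to use fewer rounds by accepting some error. The proposal of \cite{UW25} is to embed many products directly into one convolution and to tolerate collisions between them. We show that in abelian groups this cannot lead to an exponent below $9/4$.

A \emph{simultaneous indexing family} in a finite abelian group $G$ is a list of triples $(S_i,T_i,U_i)$ of subsets of $G$ with two properties. First, the sets $T_i-S_i$, $U_i-T_i$ and $U_i-S_i$ have sizes $|S_i||T_i|$, $|T_i||U_i|$ and $|S_i||U_i|$. Second, the sets of each of these three kinds are pairwise disjoint as $i$ varies. The \emph{size} of the family is $M=\sum_iv_i$, where $v_i=|S_i||T_i||U_i|$. Let $\widetilde\rho$ be the number of solutions of
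\[
(t-s)+(u-t')=u'-s'
\]
with $(s,t)\in S_i\times T_i$, $(t',u)\in T_j\times U_j$ and $(s',u')\in S_l\times U_l$, over all $i,j,l$. Exactly $M$ of these solutions are intended terms, and the rest are collisions.

\begin{proposition}\label{prop:astpp}
Every simultaneous indexing family in a finite abelian group $G$ satisfies $\widetilde\rho\ge(M/|G|)^4$. Consequently, if several such families have total size at least $n^3$, and each satisfies $\widetilde\rho\le\Gamma M$, then the orders of their groups sum to at least $\Gamma^{-1/4}n^{9/4}$.
\end{proposition}

\begin{proof}
The solutions with $i=j=l$ are the pairs of elements of $S_i\times T_i\times U_i$ with equal sums. As in \cite{UW25}, the Cauchy--Schwarz inequality gives $\widetilde\rho\ge\sum_iv_i^2/|G|$. By disjointness, each of the sums $\sum_i|S_i||T_i|$, $\sum_i|T_i||U_i|$ and $\sum_i|S_i||U_i|$ is at most $|G|$. H\"older's inequality turns this into the packing bound $\sum_iv_i^{2/3}\le|G|$. A second application gives
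\[
M\le\Big(\sum_iv_i^{2/3}\Big)^{3/4}\Big(\sum_iv_i^2\Big)^{1/4}\le|G|\,\widetilde\rho^{\,1/4}.
\]
If $\widetilde\rho\le\Gamma M$, it follows that $|G|\ge\Gamma^{-1/4}M^{3/4}$. Sum this over the families, and use the subadditivity of $x\mapsto x^{3/4}$.
\end{proof}

Proposition~\ref{prop:astpp} concerns direct embeddings only, and it does not bound chains of convolutions. Two questions about chains remain open. The first is the least number of convolutions that attains exponent $9/4$. The second is whether tallness is needed in Theorem~\ref{thm:kron}. Our constant $D(h)$ grows without bound as the matrix approaches a square. This is why Theorem~\ref{thm:mm} assumes $\tau>2$, and why Theorem~\ref{thm:amm} does not cover the almost quadratic regime $\rho=0$ with a bounded number of convolutions.

\appendix
\section{The Algorithm and Its Tables}\label{app:alg}

For a fixed $\eps$, the algorithm of Theorem~\ref{thm:mm} stores two finite objects: the base scheme $(\bU,\bV,\bW)$, and the base pattern from the proof of Theorem~\ref{thm:batch}. On input $\bA,\bB$, it proceeds as follows.
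\begin{enumerate}
\item Pad the two matrices, and list their entries in tensor order as vectors $a$ and $b$.
\item For $i=1,\dots,D$, apply to $a$ the stage \eqref{eq:stage} built from $\bU$, and apply to $b$ the stage built from $\bV$. Use the schoolbook pattern for $i<D$, and the pattern of Theorem~\ref{thm:batch} for $i=D$.
\item Form $c=a\odot b$.
\item For $i=D,\dots,1$, apply to $c$ the transpose of the stage \eqref{eq:stage} built from $\bW$. This uses the same pattern, with input and output positions exchanged and the kernel reflected.
\item Read $\bA\bB$ from $c$.
\end{enumerate}

The tables for a step of length $N$ can be generated in $N\log^{O(1)}n$ operations. Every pattern used is a product of copies of the base pattern and of schoolbook patterns. So each position $y(j,\sigma)$ or $z(i,\sigma)$ is computed digit by digit from its indices.

For the kernel, list the distinct differences $z(i,\sigma)-y(j,\sigma)$ of each factor, together with their labels $(i,j)$. The corresponding list for the product is the Cartesian product of these lists. It has at most $2N$ elements, because distinct tuples give distinct integers in $(-N,N)$. The kernel value at a listed difference is zero if its label was deleted as surplus. Otherwise it is an entry of a Kronecker power of $\bU$, $\bV$ or $\bW$, which is a product of $O(\log n)$ stored constants.

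\end{document}
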